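# Independent component analysis is as hard as worst-case lattice problems, even with no Gaussian source

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing matrix in independent component analysis (ICA) is identifiable whenever the sources are non-Gaussian. Existing polynomial-time guarantees require more, namely a gap in a cumulant of bounded order. Existing lattice-based lower bounds need many Gaussian sources, and so concern unidentifiable models. In this paper, we show that square, noiseless, identifiable ICA is hard under the learning with errors assumption. For every $\epsilon>0$ we give an explicit strongly log-concave density, at Wasserstein distance at least $p^{-\epsilon}$ from every Gaussian, such that a random rotation of $p$ independent sources with this density cannot be told from Gaussian noise in polynomial time. No efficient estimator then does appreciably better than a random guess, although $p^{1+O(\epsilon)}$ observations determine every component. The same construction shows that arbitrarily weak feedback makes linear non-Gaussian causal discovery intractable, whereas acyclic models with the same disturbances are learned in polynomial time.

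## 1 Introduction

Independent component analysis recovers independent sources from observations of an unknown linear mixture [1, 2]. It is a basic tool of signal processing, and it underlies causal discovery in linear models with and without feedback [3, 4]. Its appeal is the weakness of its assumption: the sources only have to be non-Gaussian.

Provably efficient algorithms assume more. Those of [5, 6] need fourth cumulants bounded away from zero. In [7], a cumulant of any order is allowed, but the exponent of the running time grows with that order. Nonparametric estimators [8, 9] need no such condition, but they are defined by nonconvex optimization. This leaves a basic question. *Can ICA be solved in time polynomial in the dimension $p$ and in $1/\nu$, where $\nu$ is the distance of the sources from the Gaussian distributions?*

In [10], low-degree polynomial methods were shown to need about $p^2$ observations where about $p$ suffice statistically. This gap is only polynomial. Superpolynomial lower bounds are known for finding non-Gaussian directions hidden among many Gaussian ones, both for statistical queries [11] and under lattice assumptions [12, 13]. Those models violate the identifiability condition of ICA.

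In this paper, we answer the question negatively, assuming the quantum hardness of worst-case lattice problems with polynomial approximation factors. The result holds when all sources have the same known, strongly log-concave density, the mixing matrix is a uniformly random orthogonal matrix, and any polynomial number of observations is available. Under a subexponential assumption, it holds with $1/\nu$ polylogarithmic in $p$. To our knowledge, this is the first superpolynomial lower bound for square, identifiable ICA from a standard assumption.

Section 2 gives the model and the assumptions. Section 3 presents the reduction, and Section 4 derives the hardness of ICA. We apply the result to causal discovery in Section 5 and conclude in Section 6.

## 2 Background

### 2.1 The ICA model

We observe independent copies of

$$\mathbf x=\mathbf A\mathbf e, \qquad (1)$$

where $\mathbf A$ is an unknown orthogonal $p\times p$ matrix with columns $\mathbf a_j$, and the entries of $\mathbf e$ are independent with a known density $f$. Denote the law of $\mathbf x$ by $P_{\mathbf A}$. If $f$ is non-Gaussian, then $P_{\mathbf A}$ determines the columns up to order and sign [1]. A lower bound for (1) also applies when the densities are unknown or $\mathbf A$ is merely invertible. We take $p$ even throughout.

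### 2.2 A family of sources

Let $\varphi$ be the standard normal density. For a large frequency $\omega$ and an amplitude $\rho\in[\omega^{-3},\omega^{-1}]$, put

$$f(t)=\frac{\varphi(t)(1+\rho\cos\omega t)}{1+\kappa},\qquad \kappa=\rho e^{-\omega^2/2}. \qquad (2)$$

This density is even and at most $2\varphi$. Its characteristic function is

$$\hat f(t)=e^{-t^2/2}\,\frac{1+\kappa\cosh\omega t}{1+\kappa}. \qquad (3)$$

Hence its variance is $1-\kappa\omega^2/(1+\kappa)$, and $\hat f(\omega)=\rho/2+O(e^{-\omega^2/2})$.

Let $\nu$ be the 1-Wasserstein distance from $f$ to the nearest Gaussian. Characteristic functions at $t$ differ by at most $|t|$ times this distance. Use $t=\omega$ for Gaussians of variance at least $1/4$, and $t=1$ for the others. For large $\omega$ this gives

$$\nu\ge\rho/(3\omega). \qquad (4)$$

We also have

$$-(\log f)''(t)=1+\frac{\rho\omega^2(\rho+\cos\omega t)}{(1+\rho\cos\omega t)^2}.$$

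For $\rho=1/(4\omega^2)$, this lies in $[1/2,3/2]$, so $f$ is strongly log-concave.

### 2.3 Learning with errors

Fix a secret $\mathbf s\in\{\pm1\}^m$. A *learning with errors (LWE) sample* is a pair $(\mathbf g,h)$, where $\mathbf g$ is uniform on $\mathbb Z_q^m$ and $h=\langle\mathbf g,\mathbf s\rangle+\eta \bmod q$. The error $\eta$ is an independent centered discrete Gaussian. A *null sample* is uniform on $\mathbb Z_q^m\times\mathbb Z_q$.

**Assumption 1** *There are a polynomially bounded modulus $q\ge8m$ and an error width with $E\cos(2\pi\eta/q)\ge2/3$ such that, for uniform $\mathbf s$, no polynomial-time algorithm distinguishes LWE samples from null samples with non-negligible advantage.*

This follows from two published reductions. Consider LWE with a secret uniform on $\mathbb Z_q^{m_0}$, a polynomially bounded prime $q$, and error width $\sigma_0\ge C\sqrt{m_0}$. Distinguishing it from uniform is quantumly as hard as approximating the shortest independent vectors problem within $\tilde O(m_0q/\sigma_0)$ on all $m_0$-dimensional lattices [15, 16]. If $m\ge Cm_0\log q$, its pseudorandomness implies that of LWE with sign secrets, width $O(\sigma_0\sqrt m)$, and any polynomial number of samples [17]. One may take $m_0=\lfloor\sqrt m\rfloor$, $\sigma_0=\sqrt m$ and $q\in[m^2,2m^2]$.

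**Assumption 2** *For some $\zeta\in(0,1)$, Assumption 1 holds against time $2^{m^\zeta}$ and advantage $2^{-m^\zeta}$.*

Algorithms may be non-uniform, in both assumptions and conclusions. We describe the reduction in real arithmetic. It uses only linear algebra and explicit one-dimensional distributions. The algorithm under attack reads polynomially many bits, so polynomial working precision changes all probabilities negligibly.

### 2.4 Limitations of existing lower bounds

The closest results are [12, 13], which show that a periodic modulation of a Gaussian along a hidden direction is hard to detect. A hybrid argument adds further directions one at a time [12]. Each step treats the previous directions as known and hides the next in their orthogonal complement. This complement must remain large, so the argument cannot reach an identifiable model. Once $p-1$ columns are known, the last one is determined.

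In [14], an information-theoretic bound was proved for more sources than observed variables. It too requires a Gaussian component, as pointed out in [7]. Finally, ICA with discrete Gaussian sources would recover a hidden rotation of $\mathbb Z^p$. That problem is conjectured to be hard [18, 19], but we know of no reduction to it from LWE or from problems on general lattices.

## 3 A reduction: LWE-to-ICA

### 3.1 Simulation of all sources from one secret

We present four lemmas on which the algorithm of Section 3.2 rests. The idea is to hide every column with the same secret. Put $\mathbf D=\mathrm{diag}(\mathbf s)$. If $\mathbf H$ is orthogonal, then $\mathbf{DH}$ is exactly orthogonal for every $\mathbf s$. The density of $P_{\mathbf{DH}}$ is a Gaussian times a sum of plane waves, and the phase of each wave is an integer linear form with coefficients $\mathbf s$. We can therefore generate an observation by choosing one wave at random and imprinting it with an LWE sample.

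Lifting LWE samples to Gaussian vectors comes from [13], and removing the label by rejection comes from [12]. We need exact versions of both steps, for waves whose coordinates can be arbitrarily small.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and

$$\theta=(1-2/q)^m\,E\cos(2\pi\eta/q).$$

Then $\theta$ is known, and $\theta\ge\frac34\cdot\frac23=\frac12$.

**Definition 1** *Let $(\mathbf y,z)\in\mathbb T^k\times\mathbb T$ be random, with $\mathbf y$ uniform. It is an $\mathbf s$-pair if $E[e^{iz}\mid\mathbf y]=\theta e^{i\langle\mathbf s,\mathbf y\rangle}$, and a null pair if $E[e^{iz}\mid\mathbf y]=0$.*

**Lemma 1** *Let $k\ge m$, and extend $\mathbf s$ to length $k$ by ones. An efficient map, which does not use $\mathbf s$, sends an LWE sample to an $\mathbf s$-pair and a null sample to a null pair.* □

**Proof** First let $k=m$. Draw independent $r_i$ with the Fejér density $(1-\cos\pi r)/(\pi r)^2$, so that $Ee^{2\pi itr_i}=(1-2|t|)_+$. Set $\mathbf y=2\pi(\mathbf g+\mathbf r)/q$ and $z=2\pi h/q$. For $\boldsymbol\ell\in\mathbb Z^m$,

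$$Ee^{i\langle\boldsymbol\ell,\mathbf y\rangle}=1\{\boldsymbol\ell\equiv\mathbf 0 \bmod q\}\prod_i(1-2|\ell_i|/q)_+ .$$

This vanishes unless $\boldsymbol\ell=\mathbf 0$, so $\mathbf y$ is uniform. For an LWE sample,

$$Ee^{iz-i\langle\boldsymbol\ell,\mathbf y\rangle}=1\{\boldsymbol\ell\equiv\mathbf s \bmod q\}\,E\cos(2\pi\eta/q)\prod_i(1-2|\ell_i|/q)_+ .$$

This equals $\theta$ at $\boldsymbol\ell=\mathbf s$ and zero elsewhere. These are the Fourier coefficients of $E[e^{iz}\mid\mathbf y]$, which is therefore $\theta e^{i\langle\mathbf s,\mathbf y\rangle}$. For a null sample, $z$ is independent of $\mathbf y$ and $Ee^{iz}=0$.

For $k>m$, append independent uniform coordinates to $\mathbf y$ and add their sum to $z$. ∎

For $\mathbf u\in\mathbb R^k$ with no zero entry, define

$$M(\mathbf u)=\prod_{i=1}^k\left(1+\sqrt{2\pi}/|u_i|\right).$$

**Lemma 2** *There is a procedure $\mathrm{Lift}(\mathbf u)$ that consumes $M(\mathbf u)$ independent pairs on average and returns $(\mathbf x,z)$ with $\mathbf x\sim N(\mathbf 0,\mathbf I_k)$. For $\mathbf s$-pairs,*

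$$E[\cos z\mid\mathbf x]=\theta\cos\langle\mathbf{Du},\mathbf x\rangle .$$

*For null pairs, $E[\cos z\mid\mathbf x]=0$.* □

**Proof** For standard normal $x$, the density of $ux \bmod 2\pi$ with respect to the uniform law is

$$w_u(y)=\sum_{\ell\in\mathbb Z}e^{-\ell^2u^2/2}e^{i\ell y}\le1+\sqrt{2\pi}/|u| .$$

Draw pairs, keeping each with probability $\prod_iw_{u_i}(y_i)/M(\mathbf u)$, until one is kept. The number drawn is geometric with mean $M(\mathbf u)$, and the kept $\mathbf y$ has density $\prod_iw_{u_i}$.

Now draw each $x_i$ from the standard normal law conditioned on $u_ix_i\equiv y_i \bmod 2\pi$. This is a one-dimensional discrete Gaussian. The resulting $\mathbf x$ is standard normal.

Both steps use only $\mathbf y$ and fresh randomness, and $\mathbf y$ is a function of $\mathbf x$. Hence $E[e^{iz}\mid\mathbf x]$ is the conditional expectation in Definition 1. Since $\mathbf s$ is integral, $\langle\mathbf s,\mathbf y\rangle\equiv\langle\mathbf{Du},\mathbf x\rangle \bmod 2\pi$. Taking real parts proves the lemma. ∎

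Let $|\mathbf v|$ denote the number of nonzero entries of $\mathbf v$. Assume $\rho\le1/(3k)$, so that

$$\lambda:=(1+\rho)^k-1\le e^{1/3}-1<\theta .$$

A *trial* for an orthogonal $k\times k$ matrix $\mathbf H$ has three steps:

(a) Draw a nonzero $\mathbf v\in\{0,\pm1\}^k$ with probability $(\rho/2)^{|\mathbf v|}/\lambda$.

(b) Compute $(\mathbf x,z)=\mathrm{Lift}(\omega\mathbf{Hv})$.

(c) Accept $\mathbf x$ with probability $\{1+(\lambda/\theta)\cos z\}/2$.

Step (a) is efficient: draw $|\mathbf v|$ first, and then a uniform support and uniform signs.

**Lemma 3** *Assume that none of the vectors $\mathbf{Hv}$ has a zero entry. A trial accepts with probability at least $1/2$. The accepted vector has law exactly $P_{\mathbf{DH}}$ for $\mathbf s$-pairs, and $N(\mathbf 0,\mathbf I_k)$ for null pairs.* □

**Proof** Let $\mathbf q_j$ be the columns of $\mathbf{DH}$. Writing each cosine as an average of two exponentials and multiplying out gives

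$$\prod_{j=1}^k\{1+\rho\cos(\omega\langle\mathbf q_j,\mathbf x\rangle)\}
=\sum_{\mathbf v\in\{0,\pm1\}^k}(\rho/2)^{|\mathbf v|}\cos(\omega\langle\mathbf{DHv},\mathbf x\rangle). \qquad (5)$$

Let $\varphi_k$ be the standard normal density on $\mathbb R^k$. For $\mathbf s$-pairs, Lemma 2 shows that a trial returns and accepts $\mathbf x$ with density

$$\tfrac12\varphi_k(\mathbf x)\left\{1+\lambda E_{\mathbf v}\cos(\omega\langle\mathbf{DHv},\mathbf x\rangle)\right\}.$$

By (2) and (5), this is $(1+\kappa)^k/2$ times the density of $P_{\mathbf{DH}}$. For null pairs, the corresponding density is $\varphi_k/2$. ∎

It remains to choose $\mathbf H$ so that lifting is cheap. Let $k$ be even, and fix an orthogonal skew-symmetric matrix $\mathbf J_0$. For Haar distributed $\mathbf U\in O(k)$ and $0<\beta\le1$, put

$$\mathbf J=\mathbf U\mathbf J_0\mathbf U^T,\qquad \mathbf H=(\mathbf I+\beta\mathbf J)/\sqrt{1+\beta^2}. \qquad (6)$$

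Then $\mathbf H$ is orthogonal, because $\mathbf J^T=-\mathbf J$ and $\mathbf J^2=-\mathbf I$.

**Lemma 4** *Assume $k\ge6$ and $\omega\ge4k^3/\beta$. For every nonzero $\mathbf v\in\{0,\pm1\}^k$, the vector $\mathbf{Hv}$ almost surely has no zero entry, and*

$$E\,M(\omega\mathbf{Hv})^{1/4}\le4\sqrt k .$$

□

**Proof** The vector $\mathbf w=\mathbf{Jv}/\|\mathbf v\|$ is a unit vector orthogonal to $\mathbf v$. Its law is invariant under rotations fixing $\mathbf v$, so it is uniform on the sphere of $\mathbf v^\perp$. Put $\mathbf u=\omega\mathbf{Hv}$, $\mu_i=v_i/(\beta\|\mathbf v\|)$ and $\tau=4/(\beta\omega)\le k^{-3}$. Since $\|\mathbf v\|\ge1$,

$$\sqrt{2\pi}/|u_i|\le\tau/|\mu_i+w_i| .$$

Let $I$ be a set of $j\le k/2$ coordinates that does not contain the support of $\mathbf v$. Then $\mathbf w_I$ is distributed as $\mathbf G^{1/2}\mathbf t$. Here $\mathbf G=\mathbf I-\mathbf v_I\mathbf v_I^T/\|\mathbf v\|^2$, and $\mathbf t$ consists of $j$ coordinates of a uniform unit vector in $\mathbb R^{k-1}$. The density of $\mathbf t$ on the unit ball is

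$$\frac{\Gamma((k-1)/2)}{\pi^{j/2}\,\Gamma((k-1-j)/2)}(1-\|\mathbf t\|^2)^{(k-3-j)/2}\le\left(\frac k{2\pi}\right)^{j/2}. \qquad (7)$$

Moreover, $\det\mathbf G=1-\|\mathbf v_I\|^2/\|\mathbf v\|^2\ge1/k$. Since $\int_{-1}^1|\mu+w|^{-1/2}dw\le4$ for every $\mu$, we obtain

$$E\prod_{i\in I}|\mu_i+w_i|^{-1/2}\le\sqrt k\,(2\sqrt k)^{j}.$$

Now let $S$ have at most $k/2$ elements and not contain the support of $\mathbf v$. Use $\sqrt{1+a}\le1+\sqrt a$ and expand over $I\subseteq S$:

$$E\prod_{i\in S}\left(1+\sqrt{2\pi}/|u_i|\right)^{1/2}\le\sqrt k\,\left(1+2\sqrt{\tau k}\right)^{k/2}\le e\sqrt k. \qquad (8)$$

(i) Assume $|\mathbf v|\ge2$. Split the coordinates into two halves, neither of which contains the support. By (8) and the Cauchy–Schwarz inequality, $EM(\mathbf u)^{1/4}\le e\sqrt k$.

(ii) Assume that the support is $\{i\}$. Then $w_i=0$ and $|u_i|\ge\omega/\sqrt2$, so the $i$-th factor of $M$ is at most 2. Splitting the other coordinates into two sets of size at most $k/2$ gives the bound $2^{1/4}e\sqrt k<4\sqrt k$.

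In both cases the finite moment also shows that no $u_i$ vanishes, almost surely. ∎

### 3.2 LWE-to-ICA algorithm

Let $p\ge m\ge8$ be even. Partition the $p$ coordinates into blocks of size $m$, enlarging the last block to absorb the remainder. Every block then has an even size in $[m,2m)$. Let $\mathcal B(p,m,\beta)$ be the law of the block-diagonal matrix $\mathbf B$ whose blocks are independent matrices $\beta\mathbf J$ as in (6). Put

$$\mathbf Q(\mathbf B)=(\mathbf I+\mathbf B)/\sqrt{1+\beta^2}.$$

---

LWE-to-ICA algorithm

1. Take as input a sample size $n$, a tolerance $\delta$, and access to either LWE samples or null samples.

2. For each block:

   (a) Draw a matrix $\mathbf H$ of the block's size by (6).

   (b) Run independent trials for $\mathbf H$, with pairs supplied by Lemma 1, until $n$ vectors have been accepted.

3. For $t=1,\dots,n$, concatenate the $t$-th accepted vectors of all blocks, and output the $n$ results.

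4. If at any point more than $(8np/\delta)^4$ input samples are needed, stop and output zeros.

---

### 3.3 Correctness and computational complexity

**Theorem 1** *Assume $\omega\ge32m^3/\beta$. The algorithm runs in time polynomial in $n$, $p$, $\omega$ and $1/\delta$. Up to total variation distance $\delta$, its output is as follows.*

*(i) On LWE samples with any secret, it consists of $n$ independent draws from $P_{\mathbf Q(\mathbf B)}$ for a single $\mathbf B\sim\mathcal B(p,m,\beta)$.*

*(ii) On null samples, it consists of $n$ independent draws from $N(\mathbf 0,\mathbf I_p)$.* □

**Proof** Each block size $k<2m$ satisfies $\omega\ge4k^3/\beta$ and $\rho\le1/\omega\le1/(3k)$, so Lemmas 3 and 4 apply.

First ignore Step 4. Lemma 3 gives (ii). For (i), it shows that each block has law $P_{\mathbf{DH}}$, given its matrix $\mathbf H$. Since $f$ is even, $P_{\mathbf{DH}}=P_{\mathbf{DHD}}$. For a fixed secret, the matrices $\mathbf{DJD}$ of the different blocks are independent and distributed as $\mathbf J$. This gives (i).

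Next we bound the number $L$ of input samples consumed. Let $L_t$ be the number consumed by trial $t$, so that $L^{1/4}\le\sum_tL_t^{1/4}$. By Lemma 2 and Jensen's inequality,

$$E[L_t^{1/4}\mid\mathbf H,\mathbf v]\le M(\omega\mathbf{Hv})^{1/4}.$$

Given $\mathbf H$, the trials of a block are independent and identically distributed. Their number is a stopping time with mean at most $2n$. Wald's identity and Lemma 4 give

$$EL^{1/4}\le\sum_{\text{blocks}}2n\cdot4\sqrt k\le8np .$$

By Markov's inequality, Step 4 is triggered with probability at most $\delta$. Every trial consumes at least one sample, and each sample takes polynomial time to process. ∎

## 4 Hardness of ICA

Call the frequency *admissible* if either of the following holds:

- $\omega=p^\epsilon$ for a fixed $\epsilon\in(0,1]$, and Assumption 1 holds;
- $\omega=(\log p)^{8/\zeta}$, and Assumption 2 holds.

**Theorem 2** *Let $\omega$ be admissible, let the sources have density (2), and let $\mathbf A$ be Haar distributed. Consider any algorithm whose running time and sample size are polynomial in $p$.*

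*(i) Its advantage in distinguishing observations of $P_{\mathbf A}$ from observations of $N(\mathbf 0,\mathbf I_p)$ is negligible.*

*(ii) If it outputs a unit vector $\hat{\mathbf w}$, then for every fixed $\gamma>0$, the probability that*

$$\max_j|\langle\hat{\mathbf w},\mathbf a_j\rangle|\ge p^{-1/2+\gamma}$$

*is negligible.* □

**Proof** Take $\beta=1$, and let $m$ be the largest even integer at most $\min(\omega^{1/4},p^\gamma)$. For (i), use $\gamma=1$. Theorem 1 applies for large $p$. In the first admissible case, $p=m^{O(1)}$. In the second, every polynomial in $p$ is $2^{o(m^\zeta)}$. Thus no algorithm with time polynomial in $p$ distinguishes LWE samples from null samples with advantage $1/\mathrm{poly}(p)$.

Since $\delta$ can be any inverse polynomial, Theorem 1 implies:

$$\text{observations of }P_{\mathbf Q(\mathbf B)}\text{ and of }N(\mathbf 0,\mathbf I_p)\text{ are indistinguishable in polynomial time.} \qquad (9)$$

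(i) Multiply all observations by one independent Haar matrix $\mathbf O$. In the first case we obtain $P_{\mathbf A}$, where $\mathbf A=\mathbf{OQ}(\mathbf B)$ is Haar distributed. In the second case the observations remain standard normal. Hence (i) follows from (9).

(ii) Rotate in the same way, run the estimator, and accept if the restriction of $\mathbf O^T\hat{\mathbf w}$ to some block has norm at least $p^{-1/2+\gamma}$. Every column of $\mathbf Q(\mathbf B)$ is a unit vector supported on one block. The event in (ii) therefore forces acceptance.

For Gaussian input, the rotated observations are independent of $\mathbf O$, so $\mathbf O^T\hat{\mathbf w}$ is uniform on the sphere. Except with probability $2p\exp(-p^{2\gamma/3}/2)$, all its entries are at most $p^{-1/2+\gamma/3}$ in absolute value. Every block then has norm at most $\sqrt{2m}\,p^{-1/2+\gamma/3}$, which is less than $p^{-1/2+\gamma}$ for large $p$. Acceptance is thus negligible for Gaussian input, and (ii) follows from (9). ∎

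**Corollary 1** *Under Assumption 1, no algorithm with running time polynomial in $p$ and $1/\nu$ finds a vector with constant correlation to even one column of $\mathbf A$, with non-negligible probability. This holds even if all sources have one known density with $1/2\le-(\log f)''\le3/2$.* □

**Proof** Take $\omega=p^\epsilon$ and $\rho=1/(4\omega^2)$. Then $1/\nu\le12p^{3\epsilon}$ by (4), and Theorem 2 applies. ∎

Some decay of $\nu$ is unavoidable. Standardized log-concave laws at distance at least a fixed $\nu$ from the Gaussian form a compact set. They therefore have a gap in some cumulant of bounded order, and [7] applies.

We next show that the obstacle is purely computational. For a unit vector $\mathbf c$, put $\psi(\mathbf c)=E\cos(\omega\langle\mathbf c,\mathbf e\rangle)$.

**Lemma 5** *Uniformly in $p$ and $\mathbf c$,*

$$\psi(\mathbf c)\le\frac\rho2\,e^{-\omega^2(1-\|\mathbf c\|_\infty)}+O(e^{-\omega^2/12}).$$

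*If $\|\mathbf c\|_\infty=1$, then $\psi(\mathbf c)=\rho/2+O(e^{-\omega^2/2})$.* □

**Proof** The second statement is the value of $\hat f(\omega)$. For the first, (3) gives

$$\psi(\mathbf c)\le e^{-\omega^2/2}\prod_j\left[1+\kappa\{\cosh(\omega^2c_j)-1\}\right].$$

The function $(\cosh y-1)/y^2$ increases with $|y|$. The coordinates with $|c_j|\le1/3$ therefore contribute a total factor of at most $\exp\{9\kappa\cosh(\omega^2/3)\}=1+O(e^{-\omega^2/6})$.

There are at most eight other coordinates. Each contributes at most $1+(\rho/2)e^{\omega^2(|c_j|-1/2)}$. On multiplying out, with the leading factor included, a subset $T$ of them gives the term

$$(\rho/2)^{|T|}\exp\Big[\omega^2\Big\{\sum_{j\in T}|c_j|-\frac{|T|+1}2\Big\}\Big].$$

The expression in braces is at most $-(\sqrt{|T|}-1)^2/2$, which is below $-1/12$ unless $|T|=1$. It is also below $-1/12$ for $T=\{j\}$ with $|c_j|\le1/\sqrt2$. At most one singleton remains, and it gives the main term. ∎

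**Proposition 1** *For large $\omega$, $n\ge(48/\delta)^2p\,\omega^2/\rho^2$ observations suffice to find all columns of $\mathbf A$, up to sign, within distance $\sqrt2/\omega$ with probability at least $1-\delta$.* □

**Proof** Let $\hat\psi(\mathbf w)$ be the sample mean of $\cos(\omega\langle\mathbf w,\mathbf x\rangle)$. Symmetrization and the contraction inequality [20], with $E\|\mathbf x\|^2\le p$, give

$$E\sup_{\|\mathbf w\|=1}|\hat\psi(\mathbf w)-\psi(\mathbf A^T\mathbf w)|\le4\omega\sqrt{p/n}. \qquad (10)$$

With probability at least $1-\delta$, the supremum is at most $\rho/12$. By Lemma 5, the set of unit vectors with $\hat\psi(\mathbf w)\ge\rho/3$ then contains every $\pm\mathbf a_j$. Each of its points satisfies $1-\|\mathbf A^T\mathbf w\|_\infty\le\omega^{-2}$, and so lies within $\sqrt2/\omega$ of some $\pm\mathbf a_j$. These clusters are well separated. Choose one point from each antipodal pair of clusters. ∎

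For the log-concave sources, this sample size is $O(p^{1+6\epsilon})$ in the first admissible case and $p\,\mathrm{polylog}(p)$ in the second.

## 5 Application to causal discovery

Consider the structural equation model

$$\mathbf x=\mathbf{Bx}+\mathrm{diag}(\sigma_1,\dots,\sigma_p)\,\mathbf e, \qquad (11)$$

where $\mathbf B$ has zero diagonal, the $e_j$ have density (2), and the scales $\sigma_j>0$ are unknown. Let $K$ be the condition number of the covariance matrix $\boldsymbol\Sigma$ of $\mathbf x$, and let $b_{\min}$ be the smallest nonzero $|b_{ij}|$. Models with cycles are usually estimated through ICA [4]. We show that no other method avoids the hardness, however weak the feedback is.

**Theorem 3** *Let $\omega$ be admissible, and fix $\beta\in(0,1)$. There is a distribution over models (11) with $\|\mathbf B\|=\beta$ and $K=1$, in which every variable has between 1 and $2\omega^{1/4}$ neighbors, and $b_{\min}\ge\beta p^{-3}$ with probability $1-o(1)$. For this distribution, a polynomial-time algorithm names an adjacent pair with probability at most $2\omega^{1/4}/p$ plus a negligible term.* □

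**Proof** Let $m$ be the largest even integer at most $\omega^{1/4}$. Draw $\mathbf B\sim\mathcal B(p,m,\beta)$, and relabel the variables by a uniform permutation. The vector $\mathbf x=\mathbf Q(\mathbf B)\mathbf e$ satisfies (11) with all $\sigma_j=\sqrt{1+\beta^2}$, and its covariance is a multiple of $\mathbf I$.

An off-diagonal entry of $\mathbf J$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Hence two variables are almost surely adjacent exactly when they share a block. By (7) and a union bound, $b_{\min}<\beta p^{-3}$ has probability at most $\sqrt{2m}/p$.

The proof of (9) applies to any fixed $\beta$. A distinguisher can perform the relabeling itself and check whether the named pair shares a block. For Gaussian input, the pair is independent of the permutation, so this happens with probability at most $2m/p$. The theorem follows from (9). ∎

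The task is statistically easy. Each column of $\mathbf Q(\mathbf B)$ has two entries of magnitude at least $\beta/\sqrt{4m}>2\sqrt2/\omega$. The two largest entries of a column estimated by Proposition 1 therefore belong to adjacent variables.

Without cycles, the same disturbances cause no difficulty. We use the scheme of [21], which finds an exogenous variable, removes it by regression, and repeats. We rank the residuals by their non-Gaussianity, an idea also used in [9].

**Proposition 2** *Let $\omega$ be admissible. Assume that (11) is acyclic and that $K$ and $1/b_{\min}$ are polynomially bounded. Then a causal ordering can be found with probability at least $1-\delta$ in time polynomial in $p$ and $1/\delta$.* □

**Proof** Start with an empty list $S$. Regress each remaining variable on $\mathbf x_S$, and scale its residual $\hat r_j$ to have unit sample second moment. Append the variable that maximizes the sample mean of $\cos(\omega\hat r_j)$, and repeat.

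Assume inductively that $S$ contains the parents of all its members. Then $\mathbf x_S$ and $\mathbf e_S$ span the same space. As in [21, Lemma 2], the population residuals satisfy

$$r_j=\sigma_je_j+\sum_{i\notin S}b_{ji}r_i , \qquad (12)$$

and the sum does not involve $e_j$. Write $r_j\propto\langle\mathbf c_j,\mathbf e\rangle$ with $\|\mathbf c_j\|=1$.

If all parents of $j$ lie in $S$, then $\|\mathbf c_j\|_\infty=1$. Such a $j$ exists by acyclicity. Otherwise, the two terms in (12) have variances at least $\lambda_{\min}(\boldsymbol\Sigma)$ and $b_{\min}^2\lambda_{\min}(\boldsymbol\Sigma)$. Indeed, they are linear forms in $\mathbf x$ with a coefficient of magnitude at least 1 and $b_{\min}$, respectively. Since $\mathrm{var}(r_j)\le\lambda_{\max}(\boldsymbol\Sigma)$,

$$1-\|\mathbf c_j\|_\infty\ge\Delta:=\min(1,b_{\min}^2)/(2K).$$

As $e^{-\omega^2/12}$ is negligible, Lemma 5 separates the two cases by at least $\rho\Delta/8$ in $\psi$, for large $p$.

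It remains to bound the sampling error. Let $\hat{\mathbf C}$ be the sample second moment matrix of $\mathbf e$, and suppose $\xi=\|\hat{\mathbf C}-\mathbf I\|\le1/2$. Write $\hat r_j=\langle\hat{\mathbf c},\mathbf e\rangle$, where $\hat{\mathbf c}=a\mathbf c_j+\mathbf d$ and $\mathbf d$ is supported on $S$. The normal equations give $\mathbf d^T\hat{\mathbf C}\hat{\mathbf c}=0$, so $\|\mathbf d\|\le\xi\|\hat{\mathbf c}\|$. The scaling gives $\|\hat{\mathbf c}\|=1+O(\xi)$. Thus $\hat{\mathbf c}$ is within $O(\xi)$ of $\pm\mathbf c_j$.

Simultaneously for all such $S$ and $j$, the statistic therefore differs from $\psi(\mathbf c_j)$ by at most $O(\omega\xi)$ plus the supremum in (10) for $\mathbf e$. Bounded fourth moments give $E\xi=O(p/\sqrt n)$ plus a negligible deterministic bias from the variance of $f$. By Markov's inequality, $n=C\{p\omega/(\delta\rho\Delta)\}^2$ makes every error smaller than $\rho\Delta/16$ with probability at least $1-\delta$. This completes the induction. ∎

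## 6 Conclusion

We showed that non-Gaussianity, which suffices to identify an ICA model, does not suffice to estimate it efficiently unless LWE is easy. One sign vector hides an entire orthonormal basis, so the reduction needs no Gaussian source. The result also separates acyclic causal discovery from causal discovery with feedback. Our simulation requires a small amplitude $\rho$, which is also what log-concavity demands. Whether hardness persists at constant amplitude and frequency $p^\epsilon$ remains open, as does the slowest decay of $\nu$ at which it begins.
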